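\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\bm\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Minimax Risk of Age Category Reconciliation\\ with Overlapping Partial Classifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mortality estimates are assembled from sources that group ages in different and often overlapping ways. Bayesian methods can combine such sources, but their decision theory is confined to nested groups. We determine the worst-case value of an arbitrary collection of grouped samples under Kullback--Leibler (KL) loss. Order the $k$ cells, credit the sample size of each group to its earliest cell, and add the reciprocal credits of all cells but the first. Let $\Phi$ be the largest such sum. We prove that the minimax risk is asymptotically $\Phi/2$ when the expected cell counts grow, and lies between $\Phi/2$ and $9\Phi/4$, to first order, on the whole simplex. The underlying bounds hold in finite samples, with constants that depend neither on $k$ nor on the number or overlap of the sources. For fixed $k$, the usual Dirichlet posterior mean attains $\Phi/2$ once the expected counts outgrow the logarithm of the sample size. For age intervals, $\Phi$ can be computed in cubic time. The formula shows that staggered age groups can identify a distribution completely and still remove only about half of the worst-case risk.
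\end{abstract}

\section{Introduction}

Causes of child death change quickly with age, so age- and cause-specific under-five mortality must be estimated on a fine age scale. Few deaths are available on that scale. Most are published as grouped counts, and the groups differ between sources. In Table~\ref{tab:age}, for example, neither grouping refines the other. An analyst wants to know how much accuracy such counts add, which estimator extracts it, and which groupings are worth requesting.

\begin{table}[!htb]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Cells & 0--6d & 7--27d & 1--3m & 4--5m & 6--11m & 12--23m & 24--59m\\ \hline
Standard groups & 0--6d & 7--27d & \multicolumn{2}{c|}{1--5m} & 6--11m & 12--23m & 24--59m\\ \hline
Non-standard groups & \multicolumn{3}{c|}{0--3m} & \multicolumn{2}{c|}{4--11m} & \multicolumn{2}{c|}{12--59m}\\ \hline
\end{tabular}
\caption{The two non-nested groupings in the BDHS example of \citet{fan}.}
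\label{tab:age}
\end{table}

Likelihood and Bayesian methods for partially classified multinomial data are classical \citep{hocking,dickey}. Much less is known about their risk. For one sample aggregated over disjoint groups, \citet{sheena} expands the risk of maximum likelihood estimators, and \citet{hamura} compares Bayes estimators under the Jeffreys prior. \citet{fan} formulate the age reconciliation problem and give dominance conditions for Dirichlet priors, again for disjoint groups. For overlapping groups they propose a Gibbs sampler without a risk guarantee, and in their simulations it does worse overall than discarding the grouped data. They close by asking for an information-theoretic measure of the effect of disaggregation.

The natural benchmark is the minimax risk. For $n$ fully classified observations on $k$ cells it is $(1+o(1))(k-1)/(2n)$ \citep{braess}. For nested groups, the likelihood factorizes and the leading term of the risk does not depend on the cell probabilities. Overlap destroys both properties. The leading term becomes the trace of an inverse information matrix that varies with the cell probabilities, and we know of no earlier evaluation of its worst case. This paper contributes the following.
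\begin{itemize}
\item We evaluate that worst case exactly, for every pattern of overlap, as a maximum $\Phi$ over orderings of the cells.
\item We show that $\Phi$ governs the minimax KL risk in finite samples: up to a universal factor on the whole simplex, and with the sharp constant $1/2$ once the expected counts are large compared with $\log k$.
\item We show that the estimator computed by the Gibbs sampler attains the sharp constant, and we evaluate $\Phi$ for the designs that arise in age reconciliation.
\end{itemize}

\section{Method}

\subsection{Problem Statement}

Let $S=\{1,\dots,k\}$, $k\ge2$, be the set of cells and $\Theta$ the probability simplex on $S$. For $\bt\in\Theta$ and $A\subseteq S$ write $\theta_A=\sum_{i\in A}\theta_i$. We observe $n$ independent records. Record $u$ reports a nonempty group $A$ with probability $\pi_u(A)\theta_A$, where the known weights $\pi_u(A)\ge0$ satisfy
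\begin{equation}\label{eq:car}
\sum_{A\ni i}\pi_u(A)=1\qquad\text{for every }i\in S.
\end{equation}
This is coarsening at random \citep{heitjan}. If the record comes from a source that uses a partition of $S$, then $\pi_u$ is the indicator of the groups of that partition. Every record may have its own partition.

The \emph{exposure} of $A$ is $n_A=\sum_u\pi_u(A)$. For partitions, it is the total size of the sources that have $A$ as a group. By \eqref{eq:car}, $\sum_{A\ni i}n_A=n$ for all $i$. We assume that
\[
N=\min_{i\in S} n_{\{i\}}>0 .
\]
If $N_0$ records are fully classified, then $N\ge N_0$.

The loss is $L(\bm p,\bt)=\sum_i\theta_i\log(\theta_i/p_i)$. For $\Theta'\subseteq\Theta$ and $\lambda\ge1$, define
\[
R(\Theta')=\inf_{\hat{\bm p}}\sup_{\bt\in\Theta'}\E_{\bt}L(\hat{\bm p},\bt),
\qquad
\Theta_\lambda=\{\bt\in\Theta: N\theta_i\ge\lambda\text{ for all }i\}.
\]
We only consider $\lambda\le N/k$, so that $\Theta_\lambda$ is nonempty.

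Given an ordering $\sigma=(\sigma_1,\dots,\sigma_k)$ of $S$, the \emph{leader} of a group is its earliest cell. The total exposure of the groups led by $\sigma_j$ is
\[
w_j(\sigma)=\sum_{A:\ \sigma_j\in A\subseteq\{\sigma_j,\dots,\sigma_k\}}n_A .
\]
Our results are expressed through
\begin{equation}\label{eq:phi}
\Phi=\max_\sigma\sum_{j=2}^k\frac1{w_j(\sigma)} .
\end{equation}
We have $w_1=n$, $N\le w_j\le n$ and $w_k=n_{\{\sigma_k\}}$. Hence $1/N\le\Phi\le(k-1)/N$. For fully classified data, $\Phi=(k-1)/n$.

\subsection{Worst-case Information with Overlapping Partial Classifications}

For $\bt$ with positive coordinates, define the unit vectors $\bm z=(\sqrt{\theta_i})_{i}$ and $\bm v_A=(\mathbf 1\{i\in A\}\sqrt{\theta_i/\theta_A})_{i}$. Put
\[
M(\bt)=\sum_A n_A\bm v_A\bm v_A^T,\qquad \Psi(\bt)=\tr M(\bt)^{-1}-\frac1n .
\]
Then $NI\preceq M\preceq nI$ and $M\bm z=n\bm z$, so $\Psi$ is the trace of $M^{-1}$ on $\bm z^\perp$. On that subspace, $M$ is the Fisher information of the data relative to that of one fully classified record. Thus $\Psi(\bt)/2$ is the usual first-order KL risk of an efficient estimator at $\bt$.

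The first lemma compares the spectrum of $M$ with the credits $w_j$. It turns the eigenvectors of $M$ into a random ordering of the cells, using the monotonicity of determinantal measures due to \citet{lyons}.

\begin{lemma}\label{lem:major}
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $M(\bt)$. There is a random ordering $\sigma$ such that
\[
\sum_{j=1}^r\mu_j\le\sum_{j=1}^r\E\,w_j(\sigma),\qquad r=1,\dots,k,
\]
with equality for $r=k$.
\end{lemma}

\begin{lemma}\label{lem:sup}
For every design, $\sup_{\bt}\Psi(\bt)=\Phi$.
\end{lemma}

Proofs are collected in the supplementary material. The supremum is approached by taking $\theta_{\sigma_1}\gg\dots\gg\theta_{\sigma_k}$ for a maximizing $\sigma$. Each grouped count then measures its leader and says almost nothing about its other cells. Large ratios between cell probabilities are common in cause-specific mortality data.

\subsection{Minimax Risk of Age Reconciliation}

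A bound on inverse information does not by itself bound the risk uniformly, particularly near the boundary or for large $k$. The next lemma makes this step. It applies Lemma~\ref{lem:sup} at the mean of an arbitrary posterior distribution.

\begin{lemma}\label{lem:dec}
Let $\bt$ be random, with finitely many values in the interior of $\Theta$ and with mean $\bm m$. Put
\[
H=\sum_i\Var\sqrt{\theta_i},\qquad
K=\sum_i\frac{\Cov(\sqrt{\theta_i},\theta_i)}{\sqrt{m_i}},\qquad
D=\E L(\bm m,\bt).
\]
Then $H\le K$, $D\le\frac98K$, and
\[
\sum_A n_A\sum_i\frac{\Cov(\sqrt{\theta_i},\theta_A)^2}{m_A}\ \ge\ \frac{K^2}{\Phi}.
\]
\end{lemma}

The left side is $n$ times the expected decrease of $H$ caused by one more record from a randomly chosen source. Variance decrements of this kind are familiar from correlation rounding and stochastic localization \citep{barak,eldan}, and the trace inequality in the proof resembles one of \citet{russo}. The useful feature here is that $K$ controls the KL risk $D$, which $H$ does not. We can now state the main result.

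\begin{theorem}\label{thm:main}
For each $\varepsilon\in(0,1/2)$ there is a constant $C$, depending only on $\varepsilon$, such that the following hold for every $k\ge2$ and every design.
\begin{enumerate}[(i)]
\item If $N\ge Ck$, then $R(\Theta)\le(\frac94+\varepsilon)\Phi$. If all records have the same weights $\pi_u$, then $R(\Theta)\le\frac94\Phi$ with no condition on $N$.
\item If $\lambda\ge C\log k$, then $R(\Theta_\lambda)\le(\frac12+\varepsilon)\Phi$.
\item If $N\ge C\lambda k\,(n/N)^{C\log k}$, then $R(\Theta)\ge R(\Theta_\lambda)\ge(\frac12-\varepsilon)\Phi$.
\end{enumerate}
\end{theorem}

In particular, suppose that $n\to\infty$ with $n/N$ bounded. Then
\begin{equation}\label{eq:sharp}
R(\Theta_\lambda)=\frac{1+o(1)}2\,\max_\sigma\sum_{j=2}^k\frac1{w_j(\sigma)}
\end{equation}
if $k$ is fixed, $\lambda\to\infty$ and $\lambda=o(n)$. The same holds for growing $k$ if $\lambda/\log k\to\infty$ and $k\lambda=n^{o(1)}$. In this sense the data are worth $(k-1)/\Phi$ fully classified records. This effective sample size is a measure of the kind requested by \citet{fan}, and it can be computed before any count is seen.

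\subsection{Optimality of the Gibbs Sampling Estimator}

Let $Y_A$ be the number of records that report $A$. Under a Dirichlet prior with parameter $\bm\alpha$, the posterior density is proportional to $\prod_i\theta_i^{\alpha_i-1}\prod_A\theta_A^{Y_A}$. Its mean $\hat\bt$ is the estimator computed by the sampler of \citet{fan}. The following theorem is a uniform version of the classical first-order expansion of its risk.

\begin{theorem}\label{thm:gibbs}
Fix $k$ and $\bm\alpha\in(0,\infty)^k$. Along any sequence of designs with $n\to\infty$, $n/N$ bounded and $\lambda/\log n\to\infty$,
\[
\sup_{\bt\in\Theta_\lambda}\Big|\E_{\bt}L(\hat\bt,\bt)-\tfrac12\Psi(\bt)\Big|=o(1/n).
\]
If also $\lambda=o(n)$, the maximum risk of $\hat\bt$ on $\Theta_\lambda$ is $(\frac12+o(1))\Phi$, so $\hat\bt$ is asymptotically minimax there.
\end{theorem}

Under these conditions, suppose that $N_0$ records are fully classified, with $n/N_0$ bounded. The Bayes estimator $\tilde\bt$ based on these alone has risk $(k-1)/(2N_0)+o(1/n)$, by the same theorem. The smallest gain from using the grouped counts is therefore
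\[
\inf_{\bt\in\Theta_\lambda}\E_{\bt}\big[L(\tilde\bt,\bt)-L(\hat\bt,\bt)\big]
=\frac12\Big(\frac{k-1}{N_0}-\Phi\Big)+o(1/n).
\]
If the other sources have sizes $N_s$ and use partitions with $b_s$ groups, then $\sum_{j\ge2}(w_j-N_0)=\sum_sN_s(b_s-1)$ for every ordering. Whenever this is at least a fixed fraction of $n$, the gain is of order $1/n$. So $\hat\bt$ eventually dominates $\tilde\bt$ on $\Theta_\lambda$, however the groups overlap.

\subsection{Evaluating the Risk}

\begin{theorem}\label{thm:eval}
\begin{enumerate}[(i)]
\item Suppose that every group with positive exposure is an interval. Set $F(a,a-1)=0$ and
\[
F(a,b)=\max_{a\le c\le b}\bigg\{\Big(\sum_{A:\ c\in A\subseteq[a,b]}n_A\Big)^{-1}+F(a,c-1)+F(c+1,b)\bigg\}.
\]
Then $\Phi=F(1,k)-1/n$, which takes $O(k^3)$ arithmetic operations to compute.
\item Suppose that $N_0\ge1$ fully classified records are combined with two sources of sizes $N_1,N_2$, whose partitions have $b_1,b_2$ groups. Join a group of the first partition to a group of the second if they intersect, and let $\nu$ be the size of a maximum matching in this graph. Then
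\[
\Phi=\frac{\nu-1}{n}+\frac{b_1-\nu}{N_0+N_1}+\frac{b_2-\nu}{N_0+N_2}+\frac{k-b_1-b_2+\nu}{N_0}.
\]
\item Suppose that $N_0\ge1$ fully classified records are combined with one or more sources that use partitions. Let $\tau$ be the smallest size of a set of cells that meets every group of these sources, and let $r$ be the rank of the indicator vectors of these groups. Then $\Phi\ge(k-\tau)/N_0$. As the sizes of these sources tend to infinity,
\[
\Phi\to\frac{k-\tau}{N_0},\qquad\text{whereas}\qquad\Psi(\bt)\to\frac{k-r}{N_0}\quad\text{for each fixed }\bt .
\]
\item For general partitions, computing $\Phi$ is NP-hard.
\end{enumerate}
\end{theorem}

The recursion in (i) has the form of the one for optimal binary search trees \citep{knuth}. It covers tables of cause by age, with the cells listed one cause at a time. Part (iii) separates two questions: the rank $r$ decides what the grouped counts identify, and the transversal number $\tau$ decides what they guarantee. For example, if all reported groups are intervals of at least $b$ cells, then every $b$th cell meets them all, so $\tau\le k/b$. No number of such sources can then bring $\Phi$ below $(1-1/b)k/N_0$.

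\section{Examples}

\subsection{Numerical Study}

Table~\ref{tab:num} evaluates the formulas for six age cells, with $N_0=200$ and $N_1=N_2=1000$. Without the grouped counts, both $N_0\Phi$ and $N_0\Psi$ equal $5$.

\begin{table}[!htb]
\centering
\begin{tabular}{llccccc}
\toprule
&&&\multicolumn{2}{c}{$N_1=N_2=1000$}&\multicolumn{2}{c}{$N_1,N_2\to\infty$}\\
Source 1&Source 2&$\nu$&$N_0\Phi$&$N_0\Psi$&$N_0\Phi$&$N_0\Psi$\\
\midrule
$12|34|56$&$12|34|56$&3&3.18&3.18&3&3\\
$1|2|3456$&$1234|5|6$&2&2.42&1.74&2&1\\
$12|34|56$&$1|23|45|6$&3&2.35&1.27&2&0\\
\bottomrule
\end{tabular}
\caption{The worst-case value $\Phi$ and the value of $\Psi$ at the uniform distribution.}
\label{tab:num}
\end{table}

The first two rows use the same number of groups, and the non-nested design is better. In the third row the grouped counts identify $\bt$, and a calculation at the uniform distribution understates the worst case almost by half. The same staggered design on $2m$ cells has $r=2m$ but $\tau=m+1$. It reduces $N_0\Phi$ from $2m-1$ to no less than $m-1$.

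Condition \eqref{eq:car} also bears on the adverse simulations of \citet{fan}. One of them uses a source whose only groups are $\{1,2\}$ and $\{2,3\}$. No weights on these two groups satisfy \eqref{eq:car}. The source contributes the factor $(1-\theta_3)^{Y_{\{1,2\}}}(1-\theta_1)^{Y_{\{2,3\}}}$, which drives the posterior to $\theta_2=1$ as both counts grow, whatever the truth. This may explain the higher risks reported there. Theorem~\ref{thm:gibbs} shows that overlap between partitions has no such effect.

\subsection{BDHS Age Groups}

The two groupings in Table~\ref{tab:age} have $k=r=7$ and $\tau=6$. With the eleven causes of the BDHS example, $k=r=77$ and $\tau=66$. Together the groupings identify all 77 cell probabilities. Yet when they are added to $N_0$ fully classified deaths, they lower $\Phi$ from $76/N_0$ to no less than $11/N_0$. To see why, consider a cause that is much rarer at 4--5 months than in the two adjacent cells. The grouped counts give its probability only as a difference of much larger quantities.

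\section{Discussion}

We have determined the first-order minimax value of partially classified data with arbitrary overlap. It depends on the design only through \eqref{eq:phi}, and a standard Bayes estimator attains it. In practice, the formula favors requesting a few narrow groups from each source, in different places, over staggering wide groups.

Three questions remain open. First, on the whole simplex we have only placed the constant between $1/2$ and $9/4$. Cells with bounded expected counts need special treatment even for fully classified data \citep{braess}, and we do not know whether the constant is $1/2$ for every design. Second, the upper bounds in Theorem~\ref{thm:main} come from the minimax theorem, and we have shown that an explicit estimator attains the sharp one only for fixed $k$. Third, misclassified causes or ages do not satisfy \eqref{eq:car}. An analogue of \eqref{eq:phi} for such data would be useful for verbal autopsy studies.

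\appendix
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{subsection}{0}
\section*{Supplementary Material}

\subsection{Proof of Lemma \ref{lem:major}}

For a matrix $P$, write $P[A]$ for its principal submatrix on $A$. If $P$ is an orthogonal projection of rank $r$ on $\mathbb R^S$, its determinantal set is the random $r$-element set $U$ with $\Prob(U=A)=\det P[A]$ for $|A|=r$. We use two facts from \citet[Sections 5 and 6]{lyons}.
\begin{enumerate}[(a)]
\item For every $A\subseteq S$, $\Prob(U\cap A=\emptyset)=\det\big((I-P)[A]\big)$.
\item If the range of $P$ is contained in that of $P'$, the determinantal set $U$ of $P$ is stochastically dominated by the determinantal set $U'$ of $P'$. By \citet{strassen}, they can be coupled so that $U\subseteq U'$.
\end{enumerate}

Fix an orthonormal eigenbasis of $M$, ordered as the $\mu_j$. Let $P_r$ project onto the span of its first $r$ vectors, and let $U_r$ be the determinantal set of $P_r$. Joining the couplings of consecutive pairs in (b) into a Markov chain gives $U_1\subset\dots\subset U_k=S$. Since $|U_r|=r$, there is a random ordering $\sigma$ with $U_r=\{\sigma_1,\dots,\sigma_r\}$ for all $r$.

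The eigenvalues of $(I-P_r)[A]$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue. Since $\bm v_A$ is a unit vector supported on $A$, fact (a) gives
\[
\Prob(U_r\cap A=\emptyset)\le1-\bm v_A^TP_r\bm v_A .
\]
A group meets $U_r$ exactly when its leader is in $U_r$. Therefore
\[
\sum_{j\le r}\mu_j=\tr(P_rM)=\sum_An_A\,\bm v_A^TP_r\bm v_A
\le\sum_An_A\Prob(U_r\cap A\ne\emptyset)=\sum_{j\le r}\E\,w_j(\sigma).
\]
For $r=k$, both sides equal $\sum_An_A$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:sup}}

Take $\sigma$ from Lemma~\ref{lem:major} and put $\Gamma_r=\sum_{j\le r}(\E w_j-\mu_j)$. Then $\Gamma_r\ge0$ and $\Gamma_k=0$. The inequality $1/w\ge1/\mu-(w-\mu)/\mu^2$ and summation by parts give
\[
\E\sum_{j=1}^k\frac1{w_j}-\sum_{j=1}^k\frac1{\mu_j}
\ge-\sum_{j=1}^k\frac{\E w_j-\mu_j}{\mu_j^2}
=\sum_{r=1}^{k-1}\Gamma_r\big(\mu_{r+1}^{-2}-\mu_r^{-2}\big)\ge0 .
\]
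Since $w_1=n$, this proves $\Psi(\bt)\le\Phi$.

Conversely, fix $\sigma$, let $\theta_{\sigma_j}\propto\delta^j$, and let $\delta\downarrow0$. Each $\bm v_A$ tends to the coordinate vector of the leader of $A$. So $M$ tends to a diagonal matrix with entries $w_j(\sigma)>0$, and $\Psi\to\sum_{j\ge2}1/w_j(\sigma)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:dec}}

Put $s_i=\sqrt{\theta_i/m_i}$, so that $\E s_i^2=1$. The $i$th terms of $H$ and $K$ satisfy
\begin{equation}\label{eq:HK}
H^{(i)}\le m_i\E(s_i-1)^2,\qquad K^{(i)}=m_i\E\big[(s_i-1)^2(s_i+1)\big].
\end{equation}
Hence $H\le K$.

Next, $D=\sum_im_i\E f(s_i)$ with $f(s)=2s^2\log s-s^2+1$. For $s\ge1$, the bound $2s\log s\le s^2-1$ gives $f(s)\le(s-1)^2(s+1)$. For $s\le1$, the bound $\log s\le2(s-1)/(s+1)$ gives
\[
f(s)\le(s-1)^2\,\frac{1+3s}{1+s}\le\frac98(s-1)^2(s+1),
\]
because $9(1+s)^2-8(1+3s)=(3s-1)^2$. Hence $D\le\frac98K$.

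Finally, evaluate $M$, $\bm z$ and $\bm v_A$ at $\bm m$, and define the matrix $G$ by $G_{ji}=\Cov(\sqrt{\theta_i},\theta_j)/\sqrt{m_j}$. The $i$th entry of $\bm v_A^TG$ is $\Cov(\sqrt{\theta_i},\theta_A)/\sqrt{m_A}$, so the double sum in the lemma equals $\tr(G^TMG)$. Since $\theta_S=1$, we have $\bm z^TG=0$. With $P=I-\bm z\bm z^T$, it follows that $K=\tr G=\tr(PG)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sup},
\[
K^2\le\tr(PM^{-1}P)\tr(G^TMG)=\Psi(\bm m)\tr(G^TMG)\le\Phi\tr(G^TMG).
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\eta\in(0,1/10]$, to be chosen small in terms of $\varepsilon$. The constants in $O(\eta)$ are absolute, and $C$ is taken large in terms of $\eta$ alone. We use four standard facts.

\begin{enumerate}[(F1)]
\item \emph{Reduction to priors.} For an upper bound on $R(\Theta)$ or $R(\Theta_\lambda)$, it suffices to bound the Bayes risk of every prior supported on finitely many positive vectors of that set. Indeed, the sample space is finite, so the estimators with all coordinates at least $\gamma$ form a compact convex set. On it the risk is continuous and convex in the estimator, and continuous in $\bt$, so the minimax theorem \citep{sion} applies. Replacing $p_i$ by $(1-k\gamma)p_i+\gamma$ adds at most $-\log(1-k\gamma)$ to the loss. Now let $\gamma\downarrow0$.

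\item \emph{Sampling without replacement.} Take $n$ independent variables in $[0,1]$, possibly constant. Let $X$ be their sum over an independent, uniformly random subset of fixed size, and let $\mu=\E X$. Maclaurin's inequality gives $\E e^{xX}\le\exp\{\mu(e^x-1)\}$ for all real $x$. Hence $\Var X\le\mu$ and, for $0<\gamma<1$,
\[
\Prob\{X\le(1-\gamma)\mu\}\le e^{-\gamma^2\mu/2},\qquad\Prob\{|X-\mu|\ge\gamma\mu\}\le2e^{-\gamma^2\mu/3}.
\]

\item \emph{A recursion.} If $c>0$ and $x_t-x_{t+1}\ge c\max(x_t,0)^2$ for $t_0\le t<t_1$, then $x_{t_1}\le1/\{c(t_1-t_0)\}$. Indeed, if $x_{t_1}>0$, then all terms are positive and $1/x_{t+1}-1/x_t\ge c$.

\item \emph{The coordinate loss.} Let $\ell(x,y)=x\log(x/y)-x+y$. For a positive vector $\bm p$ we have $L(\bm p/p_S,\bt)\le\sum_i\ell(\theta_i,p_i)$, with equality if $p_S=1$. The function $\ell(x,y)$ decreases as $y$ moves toward $x$, is at most $(x-y)^2/y$, and satisfies
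\[
\frac{(x-y)^2}{2\max(x,y)}\le\ell(x,y)\le\frac{(x-y)^2}{2\min(x,y)}.
\]
\end{enumerate}

\paragraph{Revealing the records.}
In (ii) we have $N\ge k\lambda\ge Ck\log2$. So in both (ii) and the first claim of (i), $N/k$ is large in terms of $\eta$. Fix a prior as in (F1), and reveal the records in an independent, uniformly random order. Let $\mathcal F_t$ be generated by the labels and reports of the first $t$ records. Let $\bm m,H_t,K_t,D_t$ be the quantities of Lemma~\ref{lem:dec} for the posterior given $\mathcal F_t$. Then $H_t\le1$ and $D_t\le\log k$. The sequences $h_t=\E H_t$ and $d_t=\E D_t$ are nonincreasing, and $d_n$ is the Bayes risk.

Let $n_A^{(t)}$ be the exposures of the $n-t$ unrevealed records. Given $\mathcal F_t$, the next report is $A$ with probability $n_A^{(t)}m_A/(n-t)$. That report moves the posterior mean of $\sqrt{\theta_i}$ by $\Cov(\sqrt{\theta_i},\theta_A\mid\mathcal F_t)/m_A$. By the law of total variance,
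\begin{equation}\label{eq:drop}
h_t-h_{t+1}=\frac1{n-t}\,\E\sum_An_A^{(t)}\sum_i\frac{\Cov(\sqrt{\theta_i},\theta_A\mid\mathcal F_t)^2}{m_A}.
\end{equation}

Put $T=\lfloor(1-\eta)n\rfloor$ and $Q=n\Phi/(1-\eta)$. For $t\le T$, let $\mathcal G_t\in\mathcal F_t$ be the event that
\[
\sum_{A:\ i\in A\subseteq U}n_A^{(t)}\ \ge\ (1-\eta)\Big(1-\frac tn\Big)\sum_{A:\ i\in A\subseteq U}n_A\qquad\text{for all }i\in U\subseteq S.
\]
By \eqref{eq:car}, each record contributes a number in $[0,1]$ to the left side, whose mean is at least $\eta N$. So (F2) gives
\begin{equation}\label{eq:bad}
\Prob(\mathcal G_t^c)\le k2^ke^{-\eta^3N/2}\le\frac{\eta}{kN}\le\frac{\eta\Phi}k .
\end{equation}
Every credit $w_j(\sigma)$ is a sum of the displayed form. On $\mathcal G_t$, the value of \eqref{eq:phi} for the unrevealed records is therefore at most $Q/(n-t)$. Applying Lemma~\ref{lem:dec} to those records in \eqref{eq:drop}, and then Jensen's inequality, we obtain
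\begin{equation}\label{eq:ric}
h_t-h_{t+1}\ge\frac{\kappa_t^2}Q,\qquad\text{where }\kappa_t=\E[K_t\mathbf 1_{\mathcal G_t}],\quad0\le t\le T.
\end{equation}

\paragraph{Proof of (i).}
Lemma~\ref{lem:dec} and \eqref{eq:bad} give $\kappa_t\ge h_t-\eta\Phi$ and $d_t\le\frac98\kappa_t+\eta\Phi$. Let $t_0=\lceil T/2\rceil$. By \eqref{eq:ric} and (F3), $h_{t_0}\le2Q/T+\eta\Phi$. Summing \eqref{eq:ric} gives $\sum_{t=t_0}^T\kappa_t^2\le Qh_{t_0}$. This sum has at least $T/2$ terms, so some $t\le T$ has $\kappa_t\le2Q/T+\eta\Phi$. For that $t$,
\[
d_n\le d_t\le\frac98\Big(\frac{2Q}T+\eta\Phi\Big)+\eta\Phi=\Big(\frac94+O(\eta)\Big)\Phi .
\]

Now suppose that all records have the same weights, and adjoin one more such record to define $h_{n+1}$. The next report is always $A$ with probability $n_Am_A/n$. So \eqref{eq:ric} holds with $T=n$, $Q=n\Phi$ and $\kappa_t=\E K_t$. The same argument, without the terms $\eta\Phi$, gives $d_n\le\frac94\Phi$.

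\paragraph{Proof of (ii).}
The prior is now supported in $\Theta_\lambda$. We first locate each $\theta_i$ up to a factor close to one. Let $t_0=\lceil\eta n\rceil$, and let $X_i$ be the number of reports equal to $\{i\}$ among the first $t_0$. Define
\[
a_i=\max\Big\{\frac{nX_i}{t_0n_{\{i\}}},\frac1N\Big\},\qquad
I_i=[(1-\eta)a_i,(1+\eta)a_i],\qquad
\xi_i=(N\theta_i^2+a_i)\mathbf 1\{\theta_i\notin I_i\}.
\]
Condition on $\bt$ and write $x=N\theta_i\ge\lambda$. The mean of $X_i$ is $t_0n_{\{i\}}\theta_i/n\ge\eta x\ge1$. Truncation at $1/N$ does not increase the distance to $\theta_i$, and $|a_i-\theta_i|\le\eta\theta_i/2$ implies $\theta_i\in I_i$. So (F2) gives $\Prob(\theta_i\notin I_i\mid\bt)\le2e^{-\eta^3x/12}$ and $\E(a_i^2\mid\bt)\le4\theta_i^2$. By the Cauchy--Schwarz inequality,
\[
\E(\xi_i\mid\bt)\le\sqrt2\,N^{-1}(x^2+2x)e^{-\eta^3x/24}.
\]
Since $x\ge C\log k$, it follows that
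\begin{equation}\label{eq:xi}
\sum_i\E\xi_i\le\eta^2/N\le\eta^2\Phi .
\end{equation}

Next we improve the inequality $H\le K$ by a factor close to two. Fix $t\ge t_0$ and put $g_i=\E(\xi_i\mid\mathcal F_t)$. We claim that
\begin{equation}\label{eq:two}
K_t^{(i)}\ge(2-3\eta)\big(H_t^{(i)}-3g_i/\eta\big).
\end{equation}
Since $\theta_i\le N\theta_i^2$, we have $m_i\le(1+\eta)a_i+g_i$. If $g_i>\eta a_i$, then $H_t^{(i)}\le m_i\le3g_i/\eta$ and the claim is trivial. Otherwise $m_i\le(1+2\eta)a_i$, so $\theta_i\in I_i$ implies $s_i=\sqrt{\theta_i/m_i}\ge1-3\eta$. On the event $\{s_i<1-3\eta\}$ we thus have $m_i(s_i-1)^2\le2a_i\le2\xi_i$. Discarding this event in \eqref{eq:HK} gives $K_t^{(i)}\ge(2-3\eta)(H_t^{(i)}-2g_i)$, which proves the claim.

By \eqref{eq:bad}, \eqref{eq:xi} and \eqref{eq:two}, $\kappa_t\ge(2-3\eta)(h_t-4\eta\Phi)$ for $t_0\le t\le T$. Then \eqref{eq:ric} and (F3) give
\[
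h_T\le4\eta\Phi+\frac Q{(2-3\eta)^2(T-t_0)}=\Big(\frac14+O(\eta)\Big)\Phi .
\]

Finally, let $b_i=\E(\sqrt{\theta_i}\mid\mathcal F_T)$ and let $p_i$ be the point of $I_i$ nearest to $b_i^2$. If $\theta_i\in I_i$, then (F4) gives
\[
\ell(\theta_i,p_i)\le2\,\frac{1+\eta}{1-\eta}\big(\sqrt{\theta_i}-\sqrt{p_i}\big)^2\le2\,\frac{1+\eta}{1-\eta}\big(\sqrt{\theta_i}-b_i\big)^2 .
\]
If $\theta_i\notin I_i$, then $\ell(\theta_i,p_i)\le\theta_i^2/p_i+p_i\le2\xi_i$. Hence
\[
d_n\le d_T\le\E L(\bm p/p_S,\bt)\le2\,\frac{1+\eta}{1-\eta}\,h_T+2\eta^2\Phi=\Big(\frac12+O(\eta)\Big)\Phi .
\]

\paragraph{Proof of (iii).}
Relabel the cells so that the identity ordering attains \eqref{eq:phi}. Put $q=2\eta^{-1}\log k>2$ and
\[
c_j=\frac\eta k\Big(\frac{w_j}n\Big)^q,\qquad j=2,\dots,k.
\]
Since $w_j\ge N$, the hypothesis gives $Nc_j\ge\max(2\lambda,\pi^2/\eta^3)$. Draw $\theta_2,\dots,\theta_k$ independently, with $\theta_j$ having density proportional to $\cos^2\{\pi(\theta_j-c_j)/(2\eta c_j)\}$ on $|\theta_j-c_j|\le\eta c_j$. Set $\theta_1=1-\sum_{j\ge2}\theta_j\ge1-2\eta$. This prior is supported in $\Theta_\lambda$. The Fisher information of its $j$th factor is $\pi^2/(\eta c_j)^2\le\eta w_j/c_j$.

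Let $x_j=\sum_{A\ni j,\,A\not\ni1}n_Ac_j/c_A$. With the other free coordinates held fixed, the information in the data about $\theta_j$ is
\[
\sum_An_A\frac{(\mathbf 1\{j\in A\}-\mathbf 1\{1\in A\})^2}{\theta_A}\le\frac{n+x_j/c_j}{1-2\eta}\le\frac{\eta w_j+x_j}{(1-2\eta)c_j}.
\]
By the van Trees inequality \citep{gill}, the Bayes mean squared error of any estimator of $\theta_j$ is at least the reciprocal of the prior information plus the mean data information. It is therefore at least $(1-2\eta)c_j/(x_j+2\eta w_j)$. Given an estimator $\hat{\bm p}$, clip each $\hat p_j$ to the range of $\theta_j$ and apply (F4). This yields
\[
\E L(\hat{\bm p},\bt)\ge\frac{1-2\eta}{2(1+\eta)}\sum_{j\ge2}\frac1{x_j+2\eta w_j}
\ge\frac{1-2\eta}{2(1+\eta)}\cdot\frac{\Phi^2}{\sum_{j\ge2}x_j/w_j^2+2\eta\Phi},
\]
where the last step is the Cauchy--Schwarz inequality. For $A\not\ni1$, H\"older's inequality gives
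\[
\sum_{j\in A}\frac{c_j}{c_Aw_j^2}=\frac{\sum_{j\in A}w_j^{q-2}}{\sum_{j\in A}w_j^q}\le k^{2/q}\Big(\sum_{j\in A}w_j^q\Big)^{-2/q}\le\frac{e^\eta}{w_{\min A}^2}.
\]
Multiply by $n_A$ and collect the groups by their leaders. We get $\sum_{j\ge2}x_j/w_j^2\le e^\eta\sum_{j\ge2}1/w_j=e^\eta\Phi$. The Bayes risk is thus at least $(\frac12-O(\eta))\Phi$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gibbs}}

All error terms below are uniform over the true value $\bt\in\Theta_\lambda$. Let $B$ be the restriction of $M(\bt)/n$ to $\bm z^\perp$. Its eigenvalues lie in $[N/n,1]$. With $A_u$ the report of record $u$, put
\[
\bm W=\sum_A\frac{Y_A-n_A\theta_A}{\sqrt{n\theta_A}}\,\bm v_A=\frac1{\sqrt n}\sum_u\Big(\frac{\bm v_{A_u}}{\sqrt{\theta_{A_u}}}-\bm z\Big).
\]
The summands on the right are independent, centered and orthogonal to $\bm z$. The covariance of $\bm W$ on $\bm z^\perp$ is $B$, so
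\begin{equation}\label{eq:W}
\E\|B^{-1}\bm W\|^2=\tr B^{-1}=n\Psi(\bt).
\end{equation}
We have $n\theta_A\ge\lambda$ and $\lambda/\log n\to\infty$. By Bernstein's inequality, for a suitable constant $C_0$ the event
\[
\mathcal G=\big\{|Y_A-n_A\theta_A|\le C_0\sqrt{n\theta_A\log n}\text{ for all }A\big\}
\]
has probability $1-O(n^{-4})$.

Write a point of the simplex as $(\theta_i+y_i\sqrt{\theta_i/n})_i$ with $\bm y\in\bm z^\perp$. Up to a constant, the negative log posterior density of $\bm y$ is
\[
\Lambda(\bm y)=-\sum_A\tilde Y_A\log\Big(1+\frac{\bm v_A^T\bm y}{\sqrt{n\theta_A}}\Big),
\]
where $\tilde Y_{\{i\}}=Y_{\{i\}}+\alpha_i-1$ and $\tilde Y_A=Y_A$ otherwise. Set $\Lambda=\infty$ outside the simplex.

Work on $\mathcal G$, with $n$ large. All $\tilde Y_A$ are nonnegative, so $\Lambda$ is convex. Also $\nabla\Lambda(\bm 0)=-\bm W+o(1)$ and $\tilde Y_A/(n\theta_A)=n_A/n+o(1)$. Let $\rho=(\lambda\log n)^{1/4}$. Since $\rho=o(\sqrt\lambda)$, we have $\nabla^2\Lambda=B+o(1)$ on the ball $\|\bm y\|\le\rho$. Since $\|\bm W\|=O(\sqrt{\log n})=o(\rho)$, the minimizer $\bm y^*$ of $\Lambda$ has norm $o(\rho)$ and satisfies
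\[
\bm y^*=B^{-1}\bm W+o(1+\|\bm W\|).
\]
The difference $\Lambda(\bm y^*+\bm e)-\Lambda(\bm y^*)$ equals $(\frac12+o(1))\bm e^TB\bm e$ for $\|\bm e\|\le\rho/2$. By convexity, it is at least $c\min(\|\bm e\|^2,\|\bm e\|)$ everywhere, for a constant $c>0$. Dominated convergence shows that the posterior mean of $\bm y$ is $\bm y^*+o(1)$. In particular $\hat\theta_i/\theta_i=1+o(1)$, and (F4) gives
\[
nL(\hat\bt,\bt)=\tfrac12\|B^{-1}\bm W\|^2+o(1+\|\bm W\|^2)\qquad\text{on }\mathcal G.
\]

For any data, expanding $\prod_A\theta_A^{Y_A}$ shows that the posterior is a mixture of Dirichlet laws. Hence $\hat\theta_i\ge\alpha_i/(n+\alpha_S)$ and $L(\hat\bt,\bt)=O(\log n)$. Also $\|\bm W\|^2=O(n^2)$. So $\mathcal G^c$ contributes $o(1)$ to the expectations of $nL$ and $\|B^{-1}\bm W\|^2$. The expansion now follows from \eqref{eq:W}. The last statement of the theorem follows from Lemma~\ref{lem:sup} and Theorem~\ref{thm:main}(iii), since $\Phi\ge1/n$. \hfill$\square$

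\subsection{Proof of Theorem \ref{thm:eval}}

(i) Consider only the groups contained in $[a,b]$. We claim that $F(a,b)$ is the largest sum of reciprocal credits over orderings of $[a,b]$, with the first cell included. If $c$ comes first, it leads all groups that contain it. Every other group lies on one side of $c$, so the two sides can be ordered independently. The claim follows by induction. If $E(a,b)=\sum_{A\subseteq[a,b]}n_A$, the credit of $c$ is $E(a,b)-E(a,c-1)-E(c+1,b)$. So the $O(k^2)$ values of $F$ take $O(k)$ operations each.

(ii) For a given ordering, let $x$ be the number of cells that lead a group of both partitions. These cells define a matching, so $x\le\nu$. Equality holds if we choose one cell from each intersection in a maximum matching and place these cells first. We have
\[
\sum_{j\ge2}\frac1{w_j}=\frac{x-1}n+\frac{b_1-x}{N_0+N_1}+\frac{b_2-x}{N_0+N_2}+\frac{k-b_1-b_2+x}{N_0}.
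\]
By convexity of the reciprocal, this is nondecreasing in $x$.

(iii) Place first a set of $\tau$ cells that meets every group of the grouped sources. The other $k-\tau$ cells have credit $N_0$, which gives the lower bound. In any ordering, the leaders of these groups meet all of them, so there are at least $\tau$ such leaders. Their credits tend to infinity, which gives the limit of $\Phi$. For fixed $\bt$, the matrix $M-N_0I$ has rank $r$, and its nonzero eigenvalues tend to infinity. This gives the limit of $\Psi$.

(iv) Take a graph with at least one edge. Let $S$ consist of its vertices and one more cell $o$, and let $k=|S|$. Use one fully classified record, and sources of size $2k$ with the partitions $\{\{o\},S\setminus\{o\}\}$ and $\{e,S\setminus e\}$ for each edge $e$. Then $\tau-1$ is the size of a minimum vertex cover. The argument for (iii) shows that $k-\tau\le\Phi<k-\tau+\frac12$. So $\Phi$ determines the size of a minimum vertex cover, which is NP-hard to compute. \hfill$\square$

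\end{document}
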